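\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{Exact thresholds for feasibility and finite termination of the
averaged alternating modified reflections method with vanishing shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the averaged alternating modified reflections (AAMR) method for a
closed convex set and a cone whose interior meets it, when the cone is
shifted inwards at step $n$ by an amount $\gamma_n\downarrow 0$. The iterates
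converge strongly to the solution of the unshifted best approximation problem.
Among regularly decaying shifts, we determine exactly which ones guarantee
feasible iterates in Hilbert space. On every problem, all but finitely many
iterates are strictly feasible if and only if $n\gamma_n\to\infty$. The method
reaches a feasible point on every problem if and only if
$\sum_n n^2\gamma_n^3=\infty$. In particular, the classical condition
$\sum_n\gamma_n=\infty$ does not suffice.
\end{abstract}

\noindent{\bf Keywords:} averaged alternating modified reflections method,
best approximation problem, finite termination, vanishing perturbations,
Dykstra's algorithm, Hilbert space\\

\noindent{\bf MSC2020:} 47H09, 47J25, 65K05, 90C25

\section{Introduction}
Given two closed convex sets $A$, $B$ and a point $q$ in a real Hilbert space
$H$, the best approximation problem is
\begin{equation}\label{BAP}
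\mbox{minimize}\quad\norm{u-q}\quad\mbox{subject to}\quad u\in A\cap B.
\end{equation}
In this paper $B$ is a cone and $A\cap\inte B\ne\emptyset$. The typical example
is matrix approximation over the positive semidefinite cone, where an
approximate solution may be of no use unless it really is positive definite.

Arag\'on Artacho and Campoy \cite{AC} solve (\ref{BAP}) by iterating
$T_{A-q,B-q,\alpha,\beta}$, where
\[
T_{A,B,\alpha,\beta}=(1-\alpha)I+\alpha(2\beta P_B-I)(2\beta P_A-I)
\]
is the {\it averaged alternating modified reflections} (AAMR) operator. The
shadows $P_A(x_n+q)$ of the iterates $x_n$ converge strongly to $P_{A\cap B}(q)$
\cite[Theorem 4.1]{AC}, but they need not belong to $B$. Matsushita
\cite[Theorem 5.1]{M} obtained feasibility by replacing $B$ with $B+\gamma e$,
where $e\in\inte B$. If the fixed number $\gamma>0$ is small enough, then all
shadows from some index on lie in $A\cap\inte B$. This shift goes back to Ait
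Rami, Helmke and Moore \cite{RHM}; see \cite{MX,BDNP} for finite termination of
the Douglas--Rachford method.

A fixed shift has two costs. One must know in advance how small $\gamma$ has to
be, and the limit is a projection onto $A\cap(B+\gamma e)$, which in general
does not solve (\ref{BAP}). We therefore let the shift tend to zero:
\begin{equation}\label{method}
\left\{
\begin{array}{l}
y_n=P_A(x_n+q),\\
x_{n+1}=T_{A-q,\,B+\gamma_ne-q,\,\alpha,\beta}(x_n),\quad n=1,2,\dots,
\end{array}
\right.
\end{equation}
where $\alpha\in(0,1]$, $\beta\in(0,1)$ and $\gamma_n\downarrow0$.
{\it How fast may $\gamma_n$ vanish before feasibility is lost?}

The corresponding question has a long history for methods that only look for
some point of an intersection. Under interior point conditions, projection
methods with vanishing overrelaxations $\gamma_n$ terminate when
$\sum_n\gamma_n=\infty$ \cite{DI,BWWX,KRZ1,BBILS}. For boundedly linearly regular
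operators, Kolobov, Reich and Zalas \cite{KRZ2} showed that any decay slower
than geometric is enough, even in Hilbert space. These arguments use Fej\'er
monotonicity with respect to interior points of the intersection, which is not
available for (\ref{method}). Residual estimates for a fixed operator, such as
those in \cite[Theorem 4.1]{M} and \cite[Theorem 3.3]{DY}, do not answer the
question either, because the perturbations of interest are not summable. We
know of no earlier necessary and sufficient condition of this kind for a best
approximation method.

We prove three main results. The first is that $\{y_n\}$ always converges
strongly to $P_{A\cap B}(q)$, with
\[
\norm{y_n-P_{A\cap B}(q)}^2=O\left(\gamma_{\lfloor n/2\rfloor}+1/n\right).
\]
The other two concern shifts that decay regularly, in the sense of Section 2.
The second result is that $y_n\in A\cap\inte B$ for all large $n$, on every
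problem and from every starting point, if and only if $n\gamma_n\to\infty$. The
third is that the method always reaches a feasible point if and only if
\begin{equation}\label{cubic}
\sum_{n=1}^\infty n^2\gamma_n^3=\infty .
\end{equation}
For example, the shifts $\gamma_n=1/(n\log^p(n+1))$, $p\ge0$, guarantee finite
termination exactly when $p\le1/3$. For $1/3<p\le1$ their sum diverges, and yet
there is a problem in $\ell^2$ on which no $y_n$ belongs to $B$. Neither
threshold depends on $\alpha$ or $\beta$.

Section 2 collects notation and three lemmas. Strong convergence is proved in
Section 3. Sections 4 and 5 establish the two thresholds, and Section 6 states
what remains open.

\section{Basic definitions and preliminaries}
For a nonempty closed convex set $D\subset H$, we write $P_D$ for the metric
projection onto $D$, and
$N_D(y)=\{s:\pair{s}{z-y}\le0\mbox{ for all }z\in D\}$ for the normal cone at
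$y\in D$. We use the following standard facts \cite{BC}:
\begin{itemize}
\item[(1)] $y=P_D(x)$ if and only if $y\in D$ and $x-y\in N_D(y)$;
\item[(2)] $N_D$ is monotone and has a closed graph;
\item[(3)] if $D'$ is closed and convex and $D\cap\inte D'\neq\emptyset$, then
$N_{D\cap D'}=N_D+N_{D'}$ on $D\cap D'$.
\end{itemize}
For any sequence, $\Delta z_n$ means $z_{n+1}-z_n$. The parameters
$\alpha\in(0,1]$ and $\beta\in(0,1)$ are fixed throughout, and
\[
\mu=1-\beta,\qquad\tau=2\alpha\beta\in(0,2).
\]
The letter $C$ denotes positive constants that do not depend on the iteration
index and may change from line to line.

\begin{assumption}\label{Ass}~
\begin{itemize}
\item[{\rm(A1)}] $A$ is closed and convex, $B$ is a closed convex cone and
$e\in\inte B$;
\item[{\rm(A2)}] $A\cap\inte B\neq\emptyset$.
\end{itemize}
\end{assumption}

An {\it instance} consists of a real Hilbert space $H$, data $A,B,e$ satisfying
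Assumption \ref{Ass}, and points $q,x_1\in H$. A {\it schedule} is a positive
nonincreasing sequence $\{\gamma_n\}_{n\ge1}$ with limit $0$. We put
$\delta_n=\gamma_n-\gamma_{n+1}$. A schedule is {\it regular} if
\begin{itemize}
\item[(R1)] $\{n^K\gamma_n\}$ is nondecreasing for some $K\ge2$;
\item[(R2)] $\{n\gamma_n\}$ is monotone.
\end{itemize}
The schedules $n^{-p}$ $(p>0)$ and $1/(n\log^p(n+1))$ $(p\ge0)$ are regular.
Condition (R1) gives
\begin{equation}\label{reg}
\gamma_k\le(n/k)^K\gamma_n\quad(k\le n),\qquad\delta_n\le K\gamma_n/n .
\end{equation}

Fix an instance. Choose $\rho>0$ such that $B$ contains the closed ball with
center $e$ and radius $\rho$, and set
\[
A_0=A-q,\qquad B_\gamma=B+\gamma e-q\quad(\gamma\ge0).
\]
Part (ii) of the next lemma is the observation behind \cite{RHM,M}.

\begin{lemma}\label{cone}
Let $b\in B_\gamma$.
\begin{itemize}
\item[{\rm(i)}] If $t\in N_{B_\gamma}(b)$, then $-\pair te\ge\rho\norm t$.
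\item[{\rm(ii)}] If $\norm{a-b}<\rho\gamma$, then $a+q\in\inte B$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $b+B\subset B_\gamma$, we have $\pair t{e+z}\le0$ whenever
$\norm z\le\rho$. This gives (i). For (ii), write
$a+q=(b+q-\gamma e)+(\gamma e+a-b)\in B+\inte B\subset\inte B$.
\end{proof}

By (A2), there is $\bar\gamma>0$ such that $A_0\cap\inte B_\gamma\ne\emptyset$
for all $\gamma\in[0,\bar\gamma]$. For these $\gamma$, let
$p_\gamma=P_{A_0\cap B_\gamma}(0)$. In particular, $p_0+q=P_{A\cap B}(q)$. By
facts (1) and (3), we can choose a {\it multiplier pair}
\[
s^\gamma\in N_{A_0}(p_\gamma),\qquad t^\gamma\in N_{B_\gamma}(p_\gamma),\qquad
s^\gamma+t^\gamma=-2\mu p_\gamma .
\]
The choice is arbitrary. Define
\[
V(\gamma)=\mu\norm{p_\gamma}^2,\qquad M(\gamma)=-\pair{t^\gamma}e,\qquad
x^\gamma=p_\gamma+s^\gamma .
\]

\begin{lemma}\label{value}
For $\gamma,\gamma'\in[0,\bar\gamma]$, $a\in A_0$ and $b\in B_{\gamma'}$,
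\begin{gather}
\pair{s^\gamma}{b-a}\ge V(\gamma)+(\gamma'-\gamma)M(\gamma)-\mu\norm b^2
+\mu\norm{b-p_\gamma}^2,\label{kkt}\\
(\gamma'-\gamma)M(\gamma)\le V(\gamma')-V(\gamma)\le(\gamma'-\gamma)M(\gamma').
\label{slope}
\end{gather}
Moreover, $M$ is nonnegative and nondecreasing, the family $\{x^\gamma\}$ is
bounded, and $\mu\norm{p_\gamma-p_0}^2\le\gamma M(\bar\gamma)$.
\end{lemma}
\begin{proof}
Add $\pair{s^\gamma}{a-p_\gamma}\le0$ and
$\pair{t^\gamma}{b-(\gamma'-\gamma)e-p_\gamma}\le0$ to obtain
\[
\pair{s^\gamma}{b-a}\ge-2\mu\pair{p_\gamma}{b-p_\gamma}+(\gamma'-\gamma)M(\gamma).
\]
This is (\ref{kkt}). Taking $a=b=p_{\gamma'}$ gives
\[
V(\gamma')\ge V(\gamma)+(\gamma'-\gamma)M(\gamma)+\mu\norm{p_{\gamma'}-p_\gamma}^2 .
\]
Exchanging $\gamma$ and $\gamma'$, we get (\ref{slope}) and the monotonicity of
$M$. Lemma \ref{cone} gives $\rho\norm{t^\gamma}\le M(\gamma)\le M(\bar\gamma)$.
Hence $\mu\norm{p_\gamma-p_0}^2\le V(\gamma)-V(0)\le\gamma M(\bar\gamma)$, and
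$x^\gamma=(1-2\mu)p_\gamma-t^\gamma$ is bounded.
\end{proof}

\begin{lemma}\label{seq}
Let $\{\gamma_n\}$ be a schedule and $a,c>0$. Suppose that nonnegative numbers
$\Theta_n$, $r_n$ satisfy
\[
\Theta_{n+1}\le\Theta_n-cr_n^2,\qquad\Theta_n\le a(\gamma_n+r_n)
\]
for all large $n$. Then, for all large $n$,
\[
c\sum_{i\ge n}r_i^2\le\Theta_n\le2a\gamma_{\lfloor n/2\rfloor}+\frac{8a^2}{cn}.
\]
\end{lemma}
\begin{proof}
The first inequality follows by summation. Let $k=\lfloor n/2\rfloor$ and
suppose that $\Theta_n>2a\gamma_k$. For $k\le i<n$ we have
$\Theta_i>2a\gamma_i$, so $r_i\ge\Theta_i/(2a)$ and
$1/\Theta_{i+1}-1/\Theta_i\ge c/(4a^2)$. Therefore $1/\Theta_n\ge cn/(8a^2)$.
\end{proof}

\section{Strong convergence result}
In this section the schedule is arbitrary. Put
\[
a_n=P_{A_0}(x_n)=y_n-q,\qquad b_n=P_{B_{\gamma_n}}(2\beta a_n-x_n),\qquad
v_n=a_n-b_n .
\]
Then (\ref{method}) reads $x_{n+1}=x_n-\tau v_n$, and Lemma \ref{cone} gives
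\begin{equation}\label{test}
\norm{v_n}<\rho\gamma_n\quad\Longrightarrow\quad y_n\in A\cap\inte B .
\end{equation}
The two projections produce the normal vectors
\[
s_n=x_n-a_n\in N_{A_0}(a_n),\qquad
t_n=2\beta a_n-x_n-b_n\in N_{B_{\gamma_n}}(b_n).
\]
We write
\[
w_n=s_n+t_n=v_n-2\mu a_n,\qquad m_n=-\pair{t_n}e\ge\rho\norm{t_n},
\]
and introduce the dual value
\begin{equation}\label{dual}
J_n=-\pair{s_n}{a_n}-\pair{t_n}{b_n}-\frac{\norm{w_n}^2}{4\mu}
=\mu\norm{a_n}^2+\pair{t_n}{v_n}-\frac{\norm{v_n}^2}{4\mu}.
\end{equation}
Fix $n_0$ with $\gamma_{n_0}\le\bar\gamma/2$, and abbreviate $M_n=M(\gamma_n)$
for $n\ge n_0$.

Our positive results rest on the following lemma. Davis and Yin
\cite[Section 3.2]{DY} used a related correction of the objective error by
squared increments for the Douglas--Rachford method with a fixed operator.

\begin{lemma}\label{energy}
There is $\Lambda\ge1$ such that the numbers
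$\Phi_n=V(\gamma_n)-J_n+\Lambda\norm{v_n}^2$ are nonnegative and the following
hold for $n\ge n_0$:
\begin{align}
V(\gamma)-J_n&\ge(\gamma-\gamma_n)m_n+\frac{\norm{w_n+2\mu p_\gamma}^2}{4\mu}
\quad(0\le\gamma\le\bar\gamma),\label{E1}\\
\norm{v_{n+1}}&\le\norm{v_n}+C\delta_n,\label{E2}\\
\Phi_{n+1}&\le\Phi_n-\frac\tau4\norm{v_n}^2+\delta_n(m_n-M_{n+1})+C\delta_n^2,
\label{E3}\\
\Phi_n&\le\pair{v_n}{x_n-x^\gamma}+\gamma_n(M_n-M(\gamma))+C\norm{v_n}^2
\quad(0\le\gamma\le\gamma_n).\label{E4}
\end{align}
The constants depend only on $\alpha$, $\beta$ and $\norm e$.
\end{lemma}
\begin{proof}
Let $a\in A_0$ and $b\in B_\gamma$. Adding $\pair{s_n}{a-a_n}\le0$ and
$\pair{t_n}{b-(\gamma-\gamma_n)e-b_n}\le0$, we obtain
\begin{equation}\label{weak}
J_n+(\gamma-\gamma_n)m_n\le-\pair{s_n}a-\pair{t_n}b-\frac{\norm{w_n}^2}{4\mu}.
\end{equation}
The choice $a=b=p_\gamma$ gives (\ref{E1}), and hence $\Phi_n\ge0$.

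Let $d_n=(\norm{\Delta a_n}^2+\norm{\Delta b_n}^2)^{1/2}$. We have
\[
\Delta s_n=-\tau v_n-\Delta a_n,\qquad
\Delta t_n=\tau v_n+2\beta\Delta a_n-\Delta b_n .
\]
Since $t_n\in N_{B_0}(b_n-\gamma_ne)$, monotonicity of the normal cones yields
\begin{align*}
0&\le\pair{\Delta s_n}{\Delta a_n}+\pair{\Delta t_n}{\Delta b_n+\delta_ne}\\
&=-\tau\pair{v_n}{\Delta v_n}-\beta\norm{\Delta v_n}^2-\mu d_n^2
+\delta_n\pair{\Delta t_n}e\\
&\le\frac\tau2\left(\norm{v_n}^2-\norm{v_{n+1}}^2\right)-\mu d_n^2
+C\delta_n(\norm{v_n}+d_n),
\end{align*}
where we used $\beta\ge\tau/2$. By Young's inequality,
\begin{equation}\label{res}
\norm{v_{n+1}}^2+\frac\mu\tau d_n^2\le(\norm{v_n}+C\delta_n)^2,
\end{equation}
which implies (\ref{E2}).

Next apply (\ref{weak}) with $a=a_{n+1}$, $b=b_{n+1}$ and $\gamma=\gamma_{n+1}$.
Since $\norm{w_{n+1}}^2-\norm{w_n}^2\le2\pair{w_{n+1}}{\Delta w_n}$, we get
\begin{align*}
\Delta J_n+\delta_nm_n
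&\ge-\pair{\Delta s_n}{a_{n+1}}-\pair{\Delta t_n}{b_{n+1}}
-\frac{\pair{w_{n+1}}{\Delta w_n}}{2\mu}\\
&=\Big\langle v_{n+1},\Delta t_n-\frac{\Delta w_n}{2\mu}\Big\rangle
\ge\frac\tau2\norm{v_n}^2-C_1d_n^2 .
\end{align*}
The last step holds for some $C_1>0$ because the two vectors in the inner
product are within $Cd_n$ of $v_n$ and $\tau v_n$, respectively. Put
$\Lambda=1+C_1\tau/\mu$. By (\ref{res}),
\[
\Lambda\left(\norm{v_{n+1}}^2-\norm{v_n}^2\right)
\le-C_1d_n^2+\frac\tau4\norm{v_n}^2+C\delta_n^2 .
\]
By (\ref{slope}), $V(\gamma_{n+1})-V(\gamma_n)\le-\delta_nM_{n+1}$. These three
inequalities give (\ref{E3}).

Finally, (\ref{dual}), (\ref{kkt}) and Young's inequality give, in this order,
\begin{align*}
\pair{v_n}{s_n}&=\mu\norm{b_n}^2-J_n+\Big(1-\mu-\frac1{4\mu}\Big)\norm{v_n}^2,\\
-\pair{v_n}{s^\gamma}&\ge V(\gamma)+(\gamma_n-\gamma)M(\gamma)-\mu\norm{b_n}^2
+\mu\norm{b_n-p_\gamma}^2,\\
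\pair{v_n}{a_n-p_\gamma}&\ge-\mu\norm{b_n-p_\gamma}^2
+\Big(1-\frac1{4\mu}\Big)\norm{v_n}^2 .
\end{align*}
The left-hand sides add up to $\pair{v_n}{x_n-x^\gamma}$. Since
$V(\gamma)\ge V(\gamma_n)-(\gamma_n-\gamma)M_n$ and $M(\gamma)\le M_n$, we obtain
(\ref{E4}).
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{Main1}
For every instance and every schedule, the sequences $\{x_n\}$, $\{s_n\}$ and
$\{t_n\}$ are bounded, and
\begin{equation}\label{rate}
\norm{y_n-P_{A\cap B}(q)}^2+\sum_{i\ge n}\norm{v_i}^2
=O\left(\gamma_{\lfloor n/2\rfloor}+\frac1n\right).
\end{equation}
\end{theorem}
\begin{proof}
For $n\ge n_0$ put $\Psi_n=V(\bar\gamma)-J_n+\Lambda\norm{v_n}^2$. By
(\ref{E1}),
\[
\Psi_n\ge\frac{\bar\gamma}2m_n+\frac{\norm{w_n+2\mu p_{\bar\gamma}}^2}{4\mu}
+\norm{v_n}^2 .
\]
Hence (\ref{E3}) and (\ref{slope}) give
$\Psi_{n+1}\le(1+2\delta_n/\bar\gamma)\Psi_n+C\delta_n$. Since
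$\sum_n\delta_n<\infty$, the sequence $\{\Psi_n\}$ is bounded. Thus $m_n$, $t_n$,
$w_n$ and $v_n$ are bounded, and so are $a_n$, $s_n$ and $x_n$.

Let $\Theta_n=\Phi_n+C_2\gamma_n$ with $C_2$ large. Then (\ref{E3}) gives
$\Theta_{n+1}\le\Theta_n-\frac\tau4\norm{v_n}^2$, and (\ref{E4}) with $\gamma=0$
gives $\Theta_n\le C(\gamma_n+\norm{v_n})$. By Lemma \ref{seq}, both $\Theta_n$
and $\sum_{i\ge n}\norm{v_i}^2$ are $O(\gamma_{\lfloor n/2\rfloor}+1/n)$.
Moreover, (\ref{E1}) shows that
\[
\Phi_n\ge\norm{v_n}^2+\frac{\norm{v_n-2\mu(a_n-p_{\gamma_n})}^2}{4\mu}.
\]
Together with Lemma \ref{value}, this yields $\norm{a_n-p_0}^2\le C\Theta_n$.
\end{proof}

\begin{remark}
For $\alpha=1$, $\beta=1/2$ and $x_1=0$, the scheme (\ref{method}) is Dykstra's
algorithm \cite{BD} with the second set shifted at each step. All our sufficient
conditions therefore apply to that algorithm as well.
\end{remark}

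\section{Eventual feasibility result}
We now ask when all but finitely many $y_n$ are feasible, as they are for a
fixed shift. The first lemma below gives a sufficient condition. The second is
used in both of our counterexamples.

\begin{lemma}\label{window}
If the schedule is regular and $\sum_{i\ge n}\norm{v_i}^2=o(n\gamma_n^2)$, then
$y_n\in A\cap\inte B$ for all large $n$.
\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,1)$ and let $k=\lceil(1-\varepsilon)n\rceil$. There are at
least $\varepsilon n$ indices in $[k,n]$, so the hypothesis and (\ref{reg}) give
$\min_{k\le i\le n}\norm{v_i}=o(\gamma_n)$. By (\ref{E2}) and (\ref{reg}),
\[
\norm{v_n}\le o(\gamma_n)+C(\gamma_k-\gamma_n)
\le o(\gamma_n)+C\left((1-\varepsilon)^{-K}-1\right)\gamma_n .
\]
Since $C$ does not depend on $\varepsilon$, we have $\norm{v_n}=o(\gamma_n)$. Now
apply (\ref{test}).
\end{proof}

In terms of $\xi_n=x_n+q$, the method (\ref{method}) is
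\begin{equation}\label{xi}
y_n=P_A(\xi_n),\qquad
\xi_{n+1}=\xi_n-\tau\left(y_n-P_{B+\gamma_ne}(2\beta y_n-\xi_n+2\mu q)\right).
\end{equation}
For a Hilbert space $H_0$ and $\kappa>0$, let
\[
\mathcal L_\kappa=\{(\sigma,z)\in\mathbb R\times H_0:\norm z\le\kappa\sigma\},
\qquad e_0=(1,0)\in\inte\mathcal L_\kappa .
\]

\begin{lemma}\label{apex}
Let $\{z_n\}$ and $\{z_n'\}$ be bounded sequences in $\mathbb R\times H_0$. If
$R$ is large enough, then $P_{\mathcal L_\kappa+z_n'}(z_n-Re_0)=z_n'$ for all $n$.
\end{lemma}
\begin{proof}
If $R\ge\sqrt{1+\kappa^2}\sup_n\norm{z_n-z_n'}$, then
$\pair{z_n-z_n'-Re_0}u\le0$ for all $u\in\mathcal L_\kappa$.
\end{proof}

Here is the second main result.

\begin{theorem}\label{Main2}
For a regular schedule, the following are equivalent:
\begin{itemize}
\item[{\rm(a)}] $n\gamma_n\to\infty$;
\item[{\rm(b)}] on every instance, $y_n\in A\cap\inte B$ for all large $n$;
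\item[{\rm(c)}] on every instance, $y_n\in B$ for all large $n$.
\end{itemize}
\end{theorem}
\begin{proof}
If (a) holds, then $\sum_{i\ge n}\norm{v_i}^2=O(\gamma_n)=o(n\gamma_n^2)$ by
(\ref{rate}) and (\ref{reg}), and Lemma \ref{window} gives (b). Clearly (b)
implies (c).

Suppose that (a) fails. By (R2), $n\gamma_n\le L$ for some $L$ and all $n$. Let
$\Gamma_n=\gamma_1+\dots+\gamma_n$. Then $n\gamma_n/\Gamma_n\to0$, because either
$\Gamma_n\to\infty$, or $\{\gamma_n\}$ is summable and $n\gamma_n\to0$. Choose
$N_1<N_2<\cdots$ such that
\[
\varepsilon_k:=2N_k\gamma_{N_k}/\Gamma_{N_k}\le2^{-k}.
\]
If $\Gamma_n\to\infty$, require also that $\Gamma_{N_{k+1}}\ge2\Gamma_{N_k}$. Put
$c_k=2\gamma_{N_k}$, so that
$c_k=\varepsilon_k\Gamma_{N_k}/N_k\le\gamma_1 2^{-k}$. In
$H=\mathbb R\times\ell^2$, take
\[
A=\{(\sigma,z):z_k\le c_k\mbox{ for all }k\},\qquad B=\mathcal L_1,\qquad
e=(1,(\varepsilon_k)_{k\ge1}).
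\]
Then $e\in\inte B$ and $e_0\in A\cap\inte B$. Define
\begin{equation}\label{free}
\xi_1=(0,(c_k)_{k\ge1}),\qquad\xi_{n+1}=\xi_n-\tau(P_A(\xi_n)-\gamma_ne).
\end{equation}
Writing $\xi_n=(\sigma_n,(z_{n,k})_k)$, this means
\[
\sigma_{n+1}=(1-\tau)\sigma_n+\tau\gamma_n,\qquad
z_{n+1,k}=z_{n,k}-\tau\left(\min\{z_{n,k},c_k\}-\varepsilon_k\gamma_n\right).
\]
Since $|1-\tau|<1$ and $\gamma_n/\gamma_{n+1}\to1$, we have
$\sigma_n/\gamma_n\to1$. Since $\Gamma_n/n$ is nonincreasing, induction gives
\begin{equation}\label{coord}
z_{n+1,k}=c_k+\tau(\varepsilon_k\Gamma_n-nc_k)\ge c_k\qquad(1\le n\le N_k).
\end{equation}
In particular, $z_{N_k+1,k}=c_k$.

We claim that $|z_{n,k}|\le c_k':=c_k/(1-|1-\tau|)$ for $n>N_k$. For such $n$ we
have $0<\varepsilon_k\gamma_n\le c_k/4$. If $z_{n,k}\in[c_k,c_k']$, then
$z_{n+1,k}\in[-c_k,c_k']$. If $z_{n,k}\in[-c_k',c_k]$, then
$|z_{n+1,k}|\le|1-\tau|c_k'+c_k=c_k'$. The claim follows by induction.
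Consequently,
\[
\sum_k|z_{n,k}|\le\sum_kc_k'+\tau\sum_{k:\,N_k\ge n}\varepsilon_k\Gamma_n .
\]
If $\{\Gamma_n\}$ is bounded, so is the last sum. Otherwise that sum is at most
$2L\sum_{k:\,N_k\ge n}\Gamma_n/\Gamma_{N_k}\le4L$. Thus $\{\xi_n\}$ and
$\{P_A(\xi_n)\}$ are bounded.

Take $2\mu q=-Re_0$ with $R$ large, and $x_1=\xi_1-q$. By Lemma \ref{apex}, the
sequence (\ref{free}) satisfies (\ref{xi}). The $\mathbb R$-component of
$y_{N_k}$ is $\sigma_{N_k}$. By (\ref{coord}), the $k$th coordinate of its
$\ell^2$-component is $2\gamma_{N_k}$, which exceeds $\sigma_{N_k}$ for large $k$.
Hence $y_{N_k}\notin B$ for all large $k$, and (c) fails.
\end{proof}

For the borderline schedule $\gamma_n=1/n$, no such example exists in finite
dimensions.

\begin{proposition}\label{finite}
Let $H$ be finite-dimensional, and let the schedule be regular with
$\inf_nn\gamma_n>0$. Then $y_n\in A\cap\inte B$ for all large $n$.
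\end{proposition}
\begin{proof}
Let $M_+=\lim_{\gamma\downarrow0}M(\gamma)$. Any multiplier pair $(s,t)$ for
$\gamma=0$ may serve as $(s^0,t^0)$, so $-\pair te\le M_+$ by Lemma \ref{value}.
Let $X$ be the closed set of points $p_0+s$ that come from pairs with
$-\pair te=M_+$. Cluster points of $(s^\gamma,t^\gamma)$ as $\gamma\downarrow0$
are such pairs, so $X\ne\emptyset$. Put $r_n=\dist(x_n,X)$.

By Theorem \ref{Main1}, every cluster point of the bounded sequence $(s_n,t_n)$
is a multiplier pair for $\gamma=0$. Hence $\limsup_nm_n\le M_+$. For the same
reason, given $\varepsilon>0$, there is $\varepsilon'>0$ such that
$m_n\le M_+-\varepsilon'$ for all large $n$ with $r_n\ge\varepsilon$.

Now take for $x^0$ a point of $X$ nearest to $x_n$. By (\ref{E1}) with
$\gamma=0$ and (\ref{slope}), we have $\Phi_n\ge\gamma_n(M_+-m_n)$. By
(\ref{E4}),
\[
r_{n+1}^2\le\norm{x_n-\tau v_n-x^0}^2
\le r_n^2-2\tau\Phi_n+2\tau\gamma_n(M_n-M_+)+C\norm{v_n}^2 .
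\]
Thus $r_{n+1}^2\le r_n^2-\tau\varepsilon'\gamma_n+C\norm{v_n}^2$ whenever $n$ is
large and $r_n\ge\varepsilon$. Since $\sum_n\gamma_n=\infty$,
$\sum_n\norm{v_n}^2<\infty$ and $\Delta r_n\to0$, it follows that
$\limsup_nr_n\le\varepsilon$. Therefore $r_n\to0$, and (\ref{E4}) gives
$\Phi_n=o(\gamma_n+\norm{v_n})$.

Fix any $\varepsilon>0$. By (\ref{E3}) and $\limsup_n(m_n-M_{n+1})\le0$, Lemma
\ref{seq} applies to the sequences $\Phi_n+\varepsilon\gamma_n$ and
$\norm{v_n}$, with $a=2\varepsilon$ and $c=\tau/4$. Since $\varepsilon$ is
arbitrary and $1/n=O(\gamma_n)$, we obtain
$\sum_{i\ge n}\norm{v_i}^2=o(\gamma_n)=o(n\gamma_n^2)$. Lemma \ref{window}
completes the proof.
\end{proof}

\begin{remark}
Let $B$ be the cone of $N\times N$ positive semidefinite matrices, and let $A$
contain a positive definite matrix. With the shifts $I_N/n$, all but finitely
many $y_n$ are positive definite, and
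$\norm{y_n-P_{A\cap B}(q)}=O(1/\sqrt n)$. No knowledge of an admissible fixed
shift is needed.
\end{remark}

\section{Finite termination result}
A stopping test needs only one feasible iterate, and this allows smaller
shifts. We first bound the weight of the indices at which the test fails. Let
$S_N=\sum_{n\le N}n^2\gamma_n^3$.

\begin{proposition}\label{count}
Let the schedule be regular with $\{n\gamma_n\}$ bounded. For every instance,
there is $C>0$ such that, for all $N$,
\begin{equation}\label{bad}
\sum_{n\le N,\ y_n\notin\inte B}n^2\gamma_n^3\le C\sqrt{1+S_N}.
\end{equation}
\end{proposition}
\begin{proof}
Put $g_n=\sup_{k\ge n}k\gamma_k$. This sequence is nonincreasing. By (R2),
$\{n\gamma_n\}$ is nonincreasing or has a positive limit. In both cases
$n\gamma_n\le g_n\le Cn\gamma_n$, and there is $n_1\ge3n_0$ such that
$\gamma_{\lfloor n/3\rfloor}\ge2\gamma_n$ for $n\ge n_1$. We may assume that
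$N\ge n_1$.

{\it Step 1: residuals are controlled by $\Phi_n$.} Let $n\ge n_1$ and
$k=\lfloor n/3\rfloor$. By (\ref{E1}) and (\ref{slope}),
\[
(\gamma_k-\gamma_n)m_n\le V(\gamma_k)-J_n\le(\gamma_k-\gamma_n)M_k+\Phi_n,
\]
so $m_n\le M_k+\Phi_n/\gamma_n$. Insert this in (\ref{E3}) and use
$\delta_n\le K\gamma_n/n\le C/n^2$:
\[
\frac\tau4\norm{v_n}^2\le\Phi_n-\Phi_{n+1}+\frac Kn\Phi_n
+\frac C{n^2}\left(M_{\lfloor n/3\rfloor}-M_{n+1}\right)+\frac C{n^4}.
\]
We multiply by $ng_n$ and sum by parts. Note that $ng_n-(n-1)g_{n-1}\le g_n$,
and that
\[
\sum_{n\ge n_1}\frac{M_{\lfloor n/3\rfloor}-M_{n+1}}n
\le\sum_{i\ge n_0}(M_i-M_{i+1})\sum_{n=i}^{3i+2}\frac1n\le5M(\bar\gamma).
\]
The result is
\begin{equation}\label{step1}
\sum_{n=n_1}^Nng_n\norm{v_n}^2\le C+C\sum_{n=n_1}^Ng_n\Phi_n .
\end{equation}

{\it Step 2: a bound for the last sum.} Let $\varepsilon\in(0,1]$. Divide
$\{n_1,\dots,N\}$ into consecutive blocks as follows. If a block starts at $k$,
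the next one starts at the first $k'>k$ with
$M_k-M_{k'}>\varepsilon g_{k'}$, provided that $k'\le N$. By telescoping,
\begin{equation}\label{starts}
\sum_{k\ {\rm starts\ a\ block}}g_k\le g_1+M(\bar\gamma)/\varepsilon .
\end{equation}
On a block $\{k,\dots,l\}$ we have
$M_n-M_l\le M_k-M_l\le\varepsilon g_l\le\varepsilon g_n$. Put $x=x^{\gamma_l}$.
Since $x_{n+1}=x_n-\tau v_n$, inequality (\ref{E4}) with $\gamma=\gamma_l$ gives
\[
\Phi_n\le\frac{\norm{x_n-x}^2-\norm{x_{n+1}-x}^2}{2\tau}
+\varepsilon g_n\gamma_n+C\norm{v_n}^2\qquad(k\le n\le l).
\]
The weights $g_n$ are nonincreasing, and $\{x_n\}$ and $\{x^\gamma\}$ are
bounded. Hence
\[
\sum_{n=k}^lg_n\Phi_n\le Cg_k+\varepsilon\sum_{n=k}^lg_n^2\gamma_n
+C\sum_{n=k}^l\norm{v_n}^2,
\]
with $C$ independent of the block, $\varepsilon$ and $N$. Summing over the
blocks and using (\ref{starts}) and Theorem \ref{Main1}, we get
\[
\sum_{n=n_1}^Ng_n\Phi_n\le C\left(1/\varepsilon+\varepsilon S_N\right).
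\]

Choose $\varepsilon=(1+S_N)^{-1/2}$. Then (\ref{step1}) yields
$\sum_{n\le N}n^2\gamma_n\norm{v_n}^2\le C\sqrt{1+S_N}$, and (\ref{bad}) follows
from (\ref{test}).
\end{proof}

For the converse, we prescribe an infeasible orbit and then construct a set $A$
that produces it. Building a convex set from a curve in Hilbert space is an
idea familiar from Hundal's example \cite{H}; see also \cite{BT}. The next lemma
gives a condition under which an orbit can be realized exactly.

\begin{lemma}\label{realize}
Let $\{\gamma_n\}$ be a schedule and $\kappa>0$. Let
$\{u_n\}\subset\mathbb R\times H_0$ and $D_n=u_n-u_{n+1}$. Suppose that
$\norm{D_n}=O(n^{-2})$, that the partial sums of $\sum_n(u_n-\gamma_ne_0)$ are
bounded, and that
\begin{equation}\label{acute}
\pair{\tau(u_n-\gamma_ne_0)-D_n}{D_i}\ge n^{-2}\norm{D_i}\qquad(n,i\ge1).
\end{equation}
Then there is an instance with $H=(\mathbb R\times H_0)\times\mathbb R$,
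$B=\mathcal L_\kappa\times\mathbb R$ and $e=(e_0,0)$ on which the first component
of $y_n$ is $u_n$ for every $n$.
\end{lemma}
\begin{proof}
Put $\zeta_n=-\tau\sum_{i<n}(u_i-\gamma_ie_0)$ and $\nu_n=\zeta_n-u_n$. The
sequences $\{u_n\}$, $\{\zeta_n\}$ and $\{\nu_n\}$ are bounded, and
\[
\nu_n-\nu_{n+1}=\tau(u_n-\gamma_ne_0)-D_n .
\]
For a large number $R$, define real sequences by $h_1=\chi_1=0$ and
\begin{gather*}
c_n=R+h_n-\chi_n,\qquad h_{n+1}=h_n-\pair{\nu_n}{D_n}/c_n,\\
\chi_{n+1}=(1-\tau)\chi_n+\tau(2\beta-1)h_n .
\end{gather*}
In the following estimates, $C$ is independent of $R$. Suppose that
$c_i\ge R/2$ for $i\le n$. Then $|\Delta h_i|\le C/(Ri^2)$ for $i\le n$. Since
$\Delta\chi_1=0$ and
$\Delta\chi_{i+1}=(1-\tau)\Delta\chi_i+\tau(2\beta-1)\Delta h_i$, we also have
\[
|\Delta\chi_i|\le\frac CR\sum_{j<i}\frac{|1-\tau|^{i-1-j}}{j^2}\le\frac C{Ri^2}
\qquad(i\le n).
\]
Hence $|\Delta c_i|\le C/(Ri^2)$ for $i\le n$, and $c_{n+1}\ge R-C/R\ge R/2$ if
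$R$ is large. By induction, the sequences are well defined and these bounds
hold for all indices. In particular, $\{h_n\}$ is bounded.

We have
\[
c_{n+1}\left(\frac{\nu_n}{c_n}-\frac{\nu_{n+1}}{c_{n+1}}\right)
=\nu_n-\nu_{n+1}+\frac{\Delta c_n}{c_n}\nu_n .
\]
The last term has norm at most $C/(R^2n^2)$, which is at most $n^{-2}$ for large
$R$. Fix such an $R$. By (\ref{acute}), the sequence
$n\mapsto\pair{\nu_n/c_n}{D_i}$ is then nonincreasing for each $i$.

Set $y_n=(u_n,h_n)$ and $\xi_n=(\zeta_n,\chi_n-R)$, so that
$\xi_n-y_n=(\nu_n,-c_n)$. The number
\[
\pair{\xi_n-y_n}{y_i-y_{i+1}}
=c_n\Big\langle\frac{\nu_n}{c_n}-\frac{\nu_i}{c_i},D_i\Big\rangle
\]
is nonnegative for $i\ge n$ and nonpositive for $i<n$. Summing over $i$ shows
that $\pair{\xi_n-y_n}{y_k-y_n}\le0$ for all $k$ and $n$. Therefore the closed
convex set
\[
A=\{y\in H:\pair{\xi_n-y_n}{y-y_n}\le0\mbox{ for all }n\}
\]
contains every $y_k$, and $P_A(\xi_n)=y_n$. Since $c_n\ge R/2$ and $\nu_n$, $u_n$,
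$h_n$ are bounded, the point $(e_0,h)\in\inte B$ lies in $A$ for large $h$. Thus
Assumption \ref{Ass} holds.

Finally, take $2\mu q=(-R'e_0,-R)$ and $x_1=\xi_1-q$. If $R'$ is large, Lemma
\ref{apex} gives
\[
P_{B+\gamma_ne}(2\beta y_n-\xi_n+2\mu q)=(\gamma_ne_0,\,2\beta h_n-\chi_n)
\]
for all $n$. The recursions for $\zeta_n$ and $\chi_n$ are now exactly
(\ref{xi}).
\end{proof}

The orbit must keep moving at a speed comparable to $\gamma_n$ and still remain
bounded. We obtain it from unit vectors whose Gram matrix is the covariance of
a sampled Ornstein--Uhlenbeck process.

\begin{lemma}\label{curve}
Let $\{\theta_n\}$ be a regular schedule with $\sum_nn^2\theta_n^3<\infty$. There
are vectors $F_i\in\ell^2$ and numbers $f_i\ge0$ with the following properties,
where $W_n=\sum_{i\ge n}F_i$:
\begin{itemize}
\item[{\rm(i)}] $f_i\le\norm{F_i}\le\theta_i-\theta_{i+1}$ and
$\sum_iif_i<\infty$;
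\item[{\rm(ii)}] $\pair{F_l}{F_i}\ge-f_l\norm{F_i}$ for all $l,i$;
\item[{\rm(iii)}] the partial sums of $\sum_nW_n$ are bounded;
\item[{\rm(iv)}] $\inf_n\norm{W_n}/\theta_n>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\sum_n(n\theta_n)^3/n<\infty$, the monotone sequence $\{n\theta_n\}$ is
nonincreasing. For $j\ge0$, let
\[
I_j=\{2^j,\dots,2^{j+1}-1\},\qquad\lambda_j=\varepsilon2^{j+1}\theta_{2^{j+1}},
\]
where $\varepsilon\in(0,1/4]$ is so small that $\lambda_0\le1/2$. Then
$\{\lambda_j\}$ is nonincreasing, and $\sum_j\lambda_j^3<\infty$ by Cauchy
condensation. Moreover,
\begin{equation}\label{gap}
\theta_i-\theta_{i+1}\ge\frac{i\theta_i}{i(i+1)}\ge4^{-j}\lambda_j
\qquad(i\in I_j).
\end{equation}

Put $\pi_j=1-\lambda_j^2/2$ and $\Pi_{k,j}=\prod_{k<i<j}\pi_i$, an empty product
being $1$. With an orthonormal sequence $\{E_j\}_{j\ge0}$, define unit vectors
$Z_j$ and their increments $U_j$ by
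\[
Z_0=E_0,\qquad Z_{j+1}=\pi_jZ_j+\sqrt{1-\pi_j^2}\,E_{j+1},\qquad
U_j=Z_{j+1}-Z_j .
\]
Since $\pair{Z_k}{Z_j}=\pi_k\cdots\pi_{j-1}$ for $k<j$, we have
\begin{equation}\label{gram}
\norm{U_j}=\lambda_j,\qquad
\pair{U_k}{U_j}=-\tfrac14\lambda_k^2\lambda_j^2\Pi_{k,j}\quad(k<j).
\end{equation}
Let $\varphi_j=\lambda_j^2\max_{0\le k\le j}\lambda_k\Pi_{k,j}$, and set
\[
F_i=4^{-j}U_j,\qquad f_i=4^{-j}\varphi_j\qquad(i\in I_j).
\]
Note that $\lambda_j^3\le\varphi_j\le\lambda_j$.

(i) The two inequalities follow from $\varphi_j\le\lambda_j$ and (\ref{gap}).
For $k\le j$, write $\lambda_k=\lambda_j+\sum_{k\le l<j}(\lambda_l-\lambda_{l+1})$.
Since $\Pi_{k,j}\le\Pi_{l,j}\le1$ for $k\le l<j$, we obtain
\[
\varphi_j\le\lambda_j^3+\sum_{l<j}(\lambda_l-\lambda_{l+1})\lambda_j^2\Pi_{l,j}.
\]
For $j>l$ we have $\lambda_j^2\Pi_{l,j}=2(\Pi_{l,j}-\Pi_{l,j+1})$, and the sum of
these terms over $j$ is at most $2$. Hence
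\begin{equation}\label{cost}
\sum_iif_i\le2\sum_j\varphi_j\le2\sum_j\lambda_j^3+4\lambda_0<\infty .
\end{equation}

(ii) It suffices to show that $\pair{U_j}{U_k}\ge-\varphi_j\lambda_k$. This is
trivial for $k=j$. For $k<j$ it follows from (\ref{gram}) and the definition of
$\varphi_j$. For $k>j$ it follows from (\ref{gram}) and
$\lambda_j^2\lambda_k^2\le\lambda_j^3\lambda_k$.

(iii) We have $\sum_{n\le N}W_n=\sum_{i\le N}iF_i+NW_{N+1}$, and
$N\norm{W_{N+1}}\le N\theta_{N+1}\le\theta_1$. A complete block contributes
\[
\sum_{i\in I_j}iF_i=\left(\tfrac32-2^{-j-1}\right)U_j,
\]
and an incomplete block contributes a vector of norm at most $2\lambda_0$. Since
$\norm{U_0+\dots+U_j}=\norm{Z_{j+1}-Z_0}\le2$, the partial sums are bounded.

(iv) Let $n\in I_j$. Then $W_n=c\,2^{-j}U_j+\sum_{k>j}2^{-k}U_k$ for some
$c\in(0,1]$. By (\ref{gram}),
\[
\pair{W_n}{U_{j+1}}\ge2^{-j-1}\lambda_{j+1}^2
-\tfrac14\lambda_0^2\lambda_{j+1}^2\sum_{k\ge j}2^{-k}
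\ge2^{-j-2}\lambda_{j+1}^2 .
\]
Thus $\norm{W_n}\ge2^{-j-2}\lambda_{j+1}=\varepsilon\theta_{2^{j+2}}
\ge\varepsilon\theta_{4n}\ge\varepsilon4^{-K}\theta_n$, by (R1).
\end{proof}

We come to the third main result.

\begin{theorem}\label{Main3}
For a regular schedule, the following are equivalent:
\begin{itemize}
\item[{\rm(a)}] $\sum_nn^2\gamma_n^3=\infty$;
\item[{\rm(b)}] on every instance, $y_n\in A\cap\inte B$ for infinitely many $n$;
\item[{\rm(c)}] on every instance, $y_n\in B$ for at least one $n$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a). If $\{n\gamma_n\}$ is unbounded, then it tends to infinity by (R2),
and Theorem \ref{Main2} gives (b). If it is bounded and (b) fails, then
Proposition \ref{count} gives $S_N\le C\sqrt{1+S_N}$ for all $N$, which
contradicts (a). Clearly (b) implies (c).

Suppose that (a) fails. Then $\{n\gamma_n\}$ is nonincreasing, so
$\theta_n=\gamma_n+n^{-2}$ satisfies the hypotheses of Lemma \ref{curve}. Take
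$F_i$, $f_i$ and $W_n$ from that lemma, and put $\psi_n=\sum_{i\ge n}f_i$. By (i)
and (ii),
\begin{equation}\label{psi}
\psi_n\le\theta_n,\qquad\sum_n\psi_n<\infty,\qquad
\pair{W_n}{F_i}\ge-\psi_n\norm{F_i}.
\end{equation}
Let $k=8/\tau$. With $L>0$ to be chosen, define
\[
\omega_n=\theta_n+\psi_n+\frac L{(n+k)^2},\qquad
u_n=(\omega_n,W_n)\in\mathbb R\times\ell^2 .
\]
Then $D_n=u_n-u_{n+1}=(\eta_n,F_n)$, where $\eta_n=\omega_n-\omega_{n+1}$. By (i),
(\ref{reg}) and the boundedness of $\{n\theta_n\}$,
\[
\norm{F_n}\le\eta_n\le2(\theta_n-\theta_{n+1})+\frac{2L}{(n+k)^3}
\le\frac{C_3}{n^2}+\frac{\tau L}{4(n+k)^2},
\]
where $C_3$ does not depend on $L$. In particular,
$\norm{D_n}\le\sqrt2\,\eta_n=O(n^{-2})$. The partial sums of
$\sum_n(u_n-\gamma_ne_0)$ are bounded, by (iii) and
$\sum_n(\omega_n-\gamma_n)<\infty$. Furthermore, (\ref{psi}) gives
\begin{align*}
\pair{\tau(u_n-\gamma_ne_0)-D_n}{D_i}
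&\ge\tau(\omega_n-\gamma_n)\eta_i-\tau\psi_n\norm{F_i}-2\eta_n\eta_i\\
&\ge\left(\frac{\tau L}{2(n+k)^2}-\frac{2C_3}{n^2}\right)\eta_i .
\end{align*}
Since $n+k\le(1+k)n$, we can fix $L$ so large that the last expression is at
least $2n^{-2}\eta_i$ for all $n$ and $i$. Then (\ref{acute}) holds.

We have $\omega_n\le(2+L)\theta_n$. By (iv), there is therefore $\kappa>0$ such
that $\norm{W_n}>\kappa\omega_n$, that is, $u_n\notin\mathcal L_\kappa$, for every
$n$. Lemma \ref{realize} provides an instance on which $y_n\notin B$ for every
$n$. Hence (c) fails.
\end{proof}

\begin{remark}\label{R3}
If the regular schedule is summable, termination can already fail in
$\mathbb R^3$. Indeed, the scalars $F_i=\theta_i-\theta_{i+1}$ and $f_i=0$ then
have properties {\rm(i)--(iv)} of Lemma \ref{curve}, so the last proof works with
$H_0=\mathbb R$. Thus the schedules $n^{-p}$, $p>1$, which suffice for the
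feasibility methods of \cite{KRZ2}, do not suffice for (\ref{method}).
\end{remark}

\begin{remark}
The schedule $\gamma_n=1/n$ lies between the two thresholds. By Theorem
\ref{Main2}, infinitely many iterates may be infeasible. By (\ref{bad}), their
indices have logarithmic density zero: the sum of $1/n$ over those $n\le N$ with
$y_n\notin\inte B$ is $O(\sqrt{\log N})$.
\end{remark}

\section{Conclusion}
With vanishing shifts, the AAMR method can produce strictly feasible iterates
while converging strongly to the exact best approximation. For regular schedules
in Hilbert space, eventual feasibility is guaranteed exactly when
$n\gamma_n\to\infty$, and finite termination exactly when (\ref{cubic}) holds.

We have not determined the thresholds for finite-dimensional spaces. There,
$\inf_nn\gamma_n>0$ is sufficient for eventual feasibility by Proposition
\ref{finite}. For finite termination, (\ref{cubic}) is sufficient, and
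$\sum_n\gamma_n=\infty$ is necessary by Remark \ref{R3}. Whether the latter
condition is also sufficient in finite dimensions remains open.

\end{document}
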